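# Small Committees for Asynchronous Distributed Optimization with Fractionally Redundant Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many of $n$ agents a server must hear from in order to minimize their aggregate cost over a compact convex subset of $\mathbb R^d$. Under the $(r,\epsilon)$-redundancy of Liu, Gupta and Vaidya, deleting $r$ costs moves the minimum by at most $\epsilon$, so $n-r$ agents suffice. We consider *fractional* $(r,\epsilon)$-redundancy, in which a cost may also be deleted in part.

For arbitrary finite convex costs with this property, we show that a uniformly random committee of $d^{O(d)}(n/r)^3\log(2n/\delta)$ agents suffices for error $\epsilon$ with probability $1-\delta$. The bound involves no smoothness, curvature or gradient parameter. Members send their entire costs, and the server's computation is unrestricted. With correspondingly more redundancy, the committee also tolerates adversarial stragglers and, when the minimum is unique, Byzantine agents at error $2\epsilon$.

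An exponential dependence on $d$ is unavoidable. Even for $r=\lfloor n/2\rfloor$ and arbitrarily small $\epsilon>0$, constant error requires a committee of size $\Omega(\min\{n,2^{d/18}\})$. Partial deletions are needed as well: under the original definition, $n-r$ agents are necessary already for $d=2$. Both lower bounds use smooth, strongly convex costs with no restriction on the condition number.

## 1 Introduction

In server-based distributed optimization, each agent $i\in[n]=\{1,\dots,n\}$ holds a cost $Q_i:\mathbb R^d\to\mathbb R$. The server seeks a point of

$$X^*=\arg\min_{x\in\mathcal W}\sum_{i=1}^n Q_i(x),$$

where $\mathcal W$ is a known nonempty compact convex set. Some agents, called *stragglers*, answer late or never.

Liu, Gupta and Vaidya [1] observed that when the costs are redundant, the server can proceed after hearing from $n-r$ agents. This still involves a constant fraction of the system when, say, $r=n/10$. We ask whether redundancy permits a much larger saving. If any tenth of the agents can be ignored, can the server ignore *almost all* of them, provided that it chooses at random whom to ask?

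**Redundancy in cost functions:** For a nonnegative weight vector $w$, write

$$Q_w=\sum_i w_iQ_i,\qquad |w|=\sum_i w_i,\qquad X(w)=\arg\min_{x\in\mathcal W}Q_w(x).$$

Throughout, $r$ is an integer with $0\le r<n$, and minima are over $\mathcal W$ unless stated otherwise.

**Definition 1 ($(r,\epsilon)$-redundancy [1]).** For every $w\in\{0,1\}^n$ with $|w|\ge n-r$, the Hausdorff distance between $X(w)$ and $X^*$ is at most $\epsilon$.

**Definition 2 (fractional $(r,\epsilon)$-redundancy).** For every $w\in[0,1]^n$ with $|w|\ge n-r$, every point of $X(w)$ is within distance $\epsilon$ of $X^*$.

For convex costs, it is enough to check Definition 2 on weights with at most $d$ fractional entries (Proposition 1).

A *committee algorithm of size $m$* draws a uniformly random $m$-subset $A\subseteq[n]$, asks its members for their cost functions, and outputs a point. The costs are fixed before $A$ is drawn. As in the sufficiency theorem of [2], members send whole functions and the server's computation is unrestricted. The other agents take no part.

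**Our contributions:**

1. *Small committees suffice* (Theorem 2 and Corollary 1). For finite convex costs with fractional $(r,\epsilon)$-redundancy and $r\ge1$, a committee of size
$$O\big((d+1)^{d+5}(n/r)^3\log(2n/\delta)\big)$$
achieves error $\epsilon$ with probability $1-\delta$. In fact, with this probability the output *exactly* minimizes some $Q_w$ with $w\in[0,1]^n$ and $|w|\ge n-r$, whether or not the costs are redundant.
2. *The committee tolerates failures* (Theorem 3). With a unique minimum and enough fractional redundancy, it achieves error $2\epsilon$ despite Byzantine agents and adversarial stragglers.
3. *The size must be exponential in $d$* (Theorem 4). When the condition number is unrestricted, committees of size at most $\frac1{300}\min\{n,2^{d/18}\}$ cannot guarantee any finite multiple of $\epsilon$, for any $r\le n/2$.
4. *The simpler alternatives fail* (Theorem 5). Again with unrestricted condition number, Definition 1 does not allow even $n-r-1$ agents in dimension 2. Under Definition 2, minimizing the committee's plain aggregate can fail in dimension 3 for every committee of size at most $n/4$.

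Fix $r/n\in(0,1/2]$ and a failure probability below $1/3$. Under Definition 2, $O(\log n)$ agents then suffice in fixed dimension, and $n^{o(1)}$ suffice when $d=o(\log n/\log\log n)$. When $d\ge18\log_2n$, a constant fraction of all agents is necessary.

> **Algorithm 1: Committee optimization** (size $m$, slack $\eta\in(0,1]$)
>
> **Step 1:** The server draws the committee $A$ and requests its costs. Let $S\subseteq A$ be the members that have answered when it stops waiting.
>
> **Step 2:** From these costs, the server forms the finite set $\mathcal C(S)$ of candidates (Definition 4).
>
> **Step 3:** Let $s=\lfloor \eta m/(4(d+1)^{d+1})\rfloor$. The output $\widehat x(S)$ is the first candidate, in a fixed enumeration, that is an $s$-robust minimizer for $S$ (Definition 3).

### 1.1 Applicability to distributed learning

Let $Q_i$ be the average loss on the data of agent $i$. Our upper bounds apply to every finite convex loss, including the hinge, logistic, quantile and squared losses. They require no regularizer, no bound on the features and no distributional model.

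With high probability, the model computed from the committee is exactly a model that training on the whole system could return after discarding a small fraction of the agents, at most $d$ of them only in part. Any property shared by all such models therefore holds for the committee's model. Examples are the sign of a coefficient and the label of a test point.

## 2 Related work

**Redundancy and stragglers.** Gupta and Vaidya [4] identified redundancy as the condition for exact Byzantine fault-tolerance. Liu, Gupta and Vaidya developed approximate versions for faulty agents [2], for stragglers [1], and for both [1, 3]. These are the closest works to ours.

The gradient method of [1] hears from $n-r$ agents per iteration. For $\mu$-smooth costs whose large averages are $\gamma$-strongly convex, its error is at most $2r\mu\epsilon/(\alpha\gamma)$, provided that $\alpha=1-r\mu/(n\gamma)>0$. The algorithm of [2] that collects whole functions has error $2\epsilon$, but it collects all $n$ of them.

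Coding methods [5, 6] create redundancy by redistributing data. Other work studies how many workers to wait for in stochastic optimization [7], the cost of heterogeneous data in asynchronous methods [8], and client sampling with Byzantine clients [9]. Those analyses depend on smoothness and on variance or heterogeneity parameters.

**Learning a minimizer from a sample.** Two special cases of our question are well understood.

- For $Q_i(x)=\|x-a_i\|^2$, the unconstrained minimizers in Definition 2 form a zonoid-trimmed region [10]. Redundancy becomes *resilience* [11], and sample sizes polynomial in $d$ and $n/r$ give error $O(\epsilon)$ [12].
- For convex constraints with a common objective, the optimum of a sample of $O(d/\eta)$ constraints is typically optimal after an $\eta$ fraction of all constraints is deleted [13, 14].

Theorem 4 shows that this polynomial dependence on $d$ does not extend to general sums of convex costs.

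Guarantees in stochastic convex optimization usually involve Lipschitz, curvature or noise parameters [15, 16]. Areces and Duchi [17] characterize when *excess cost* can be made small without distributional assumptions. On compact domains, their condition is essentially a uniform local Lipschitz bound. Our criterion is exact optimality after a small deletion, and it needs no such bound.

**Sources of the techniques.** The union bound over short descriptions is the sample compression argument of Littlestone and Warmuth [18]. Combining Helly's theorem with a fixed-point theorem, as in Lemma 1, follows Greenberg's work on supermajority equilibria [19]. The selection rule in Section 4 adapts that of [2].

The lower bounds use threshold and replicated secret sharing [20, 21]. They also draw on two known ideas: adaptive queries can defeat a sample [22], and an optimization variable can encode the sample [23].

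To our knowledge, the new ingredients are the compression theorem for exact minimizers (Theorem 1) and the continuous branching construction behind Theorem 4.

## 3 Exploiting Redundancy with a Small Committee

The upper bounds use one assumption.

**Assumption 1.** The cost $Q_i:\mathbb R^d\to\mathbb R$ of each non-faulty agent is convex.

There are two obstacles. A few unusual members may determine the committee's minimizer. The minimizer may also encode the committee, so that members' costs behave differently from all other costs at that very point. We address the first obstacle by requiring that no small set of members be indispensable.

**Definition 3 (robust minimizer).** Let $S\subseteq[n]$ be nonempty and let $s\ge1$ be an integer. A point $x$ is an *$s$-robust minimizer for $S$* if, for every $O\subseteq S$ with $|O|\le s$, there is $w\in[0,1]^S$ such that

$$x\in X(w),\qquad |w|\ge |S|-(d+1)^{d+1}s-1,\qquad w_i\le 1/n\quad(i\in O).$$

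We address the second obstacle by allowing only points with short descriptions. A fixed grid in $\mathbb R^d$ may contain no exact minimizer, so the descriptions refer to the costs themselves. Set

$$\theta=\frac1{64dn},\qquad \zeta_k=\theta^{7k},\qquad h_k=\theta^4\zeta_k.$$

**Definition 4 (records and candidates).** A *stage-$k$ record over $S$* is a tuple $(B,B',\bar u,i,\kappa)$ in which

- $i\in B\subseteq B'\subseteq S$ and $|B'|\le11d^2$;
- $\bar u\in[0,n]^{B'}$ has entries that are integer multiples of $h_k$;
- $\kappa$ is an integer with $|\kappa|\le64d$.

Start with $P_0=0$. Given the convex function $P_{k-1}$, a stage-$k$ record defines

$$
\begin{aligned}
\mathcal X_k&=\bigcup\Big\{\arg\min_{\mathcal W}(Q_u+P_{k-1}):\ u\in\mathbb R_{\ge0}^{B'},\ \|u-\bar u\|_\infty\le2h_k\Big\},\\
\Delta_k&=\max_{j\in B}\Big(\max_{\mathcal X_k}Q_j-\min_{\mathcal X_k}Q_j\Big),\\
t_k&=\min_{\mathcal X_k}Q_i+\frac{\kappa\Delta_k}{32d},\\
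P_k&=P_{k-1}+2\zeta_k\max\{Q_i,t_k\}.
\end{aligned}
$$

The set $\mathcal X_k$ is nonempty and compact. A sequence of records for stages $1,\dots,k$, with $k\le d+1$, *describes* the minimum-norm point of $\mathcal X_k$ if that point is unique. The set of all points described by records over $S$ is $\mathcal C(S)$.

For fixed $n$, $d$ and $\mathcal W$, a described point depends only on the records and on the $O(d^3)$ costs that they name. In particular, $\mathcal C(S)\subseteq\mathcal C(S')$ whenever $S\subseteq S'$.

**Theorem 1 (compression).** *Let $S\subseteq[n]$ be a nonempty set of agents whose costs satisfy Assumption 1. Then:*

*(i) $\log|\mathcal C(S)|\le C_0d^4\log(2dn)$ for an absolute constant $C_0$.*

*(ii) For every integer $s\ge1$, the set $\mathcal C(S)$ contains an $s$-robust minimizer for $S$.*

The proof alternates between two lemmas. Call a compact convex set $\mathcal F\subseteq[0,1]^S$ *$s$-flexible* if, for every $O\subseteq S$ with $|O|\le s$, some $w\in\mathcal F$ has $w_i\le3\theta$ for all $i\in O$. Taking $O=\varnothing$ shows that such a set is nonempty. Both lemmas are stated under Assumption 1.

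**Lemma 1.** *Let $P:\mathbb R^d\to\mathbb R$ be convex, and let $\mathcal F$ be $(d+1)s$-flexible. There are $p\in\mathcal W$, subgradients $g_j\in\partial Q_j(p)$ for $j\in S$, and $\xi\in\mathbb R^d$ such that $p$ minimizes $\langle\xi,\cdot\rangle+P$ and*

$$\mathcal F'=\Big\{w\in\mathcal F:\sum_jw_jg_j=\xi\Big\}$$

*is $s$-flexible.*

**Lemma 2.** *Let $\mathcal F'\subseteq[2\theta,1]^S$ be obtained from Lemma 1 with $P=P_{k-1}$. There is a stage-$k$ record $(B,B',\bar u,i,\kappa)$ over $S$ for which one of the following holds.*

- ***Stop.*** *The set $\mathcal X_k$ has a unique minimum-norm point, and this point minimizes $Q_w+P_{k-1}$ for every $w\in\mathcal F'$.*
- ***Pin.*** *Let $u\in\mathbb R^S$ be any vector within $\ell_1$-distance $\theta^6\zeta_k$ of $\mathcal F'$. Then $Q_i>t_k$ at every minimizer of $Q_u-\zeta_kQ_i+P_{k-1}$, and $Q_i<t_k$ at every minimizer of $Q_u+\zeta_kQ_i+P_{k-1}$.*

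Intuitively, Lemma 1 finds a point on which many weightings agree, although that point may have no short description. Lemma 2 then either finds a point that has one, or fixes the value of one cost at a number that has one. Holding this value exactly requires only a tiny change of weights. At most $d$ values can be pinned in this way, so the process stops.

We now state the main guarantee. The set $\mathcal H$ is needed only in Section 4. Without faults, take $\mathcal H=[n]$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Fix a nonempty set $\mathcal H\subseteq[n]$ of agents satisfying Assumption 1, and let $\eta,\delta\in(0,1]$. Suppose that*

$$C(d+1)^{d+5}\eta^{-3}\log(2n/\delta)\le m\le n.\tag{1}$$

*With probability at least $1-\delta$ over the committee $A$, the following holds simultaneously for all nonempty $S\subseteq A\cap\mathcal H$:*

$$\widehat x(S)\in X(w)\quad\text{for some }w\in[0,1]^{\mathcal H}\text{ with }|w|\ge\Big(\frac{|S|}m-\eta\Big)n.$$

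Since the statement covers all $S$ at once, the stragglers may be chosen by an adversary who sees the committee and every cost. Taking $\eta=r/(2n)$ gives the following.

**Corollary 1.** *Suppose that Assumption 1 and fractional $(r,\epsilon)$-redundancy hold, with $r\ge1$ and no faulty agents. Let*

$$8C(d+1)^{d+5}(n/r)^3\log(2n/\delta)\le m\le n.$$

*With probability at least $1-\delta$, Algorithm 1 with $\eta=r/(2n)$ outputs a point within $\epsilon$ of $X^*$, even if up to $rm/(2n)$ arbitrary members never answer.*

The algorithm does not need to know $\epsilon$.

### 3.1 Relation to redundancy with whole deletions

**Proposition 1.** *Suppose that Assumption 1 holds for all agents.*

*(i) If $x\in X(w)$ with $w\in[0,1]^n$, then $x\in X(w')$ for some $w'\in[0,1]^n$ that has $|w'|\ge|w|$ and at most $d$ fractional entries.*

*(ii) $(r,0)$-redundancy implies fractional $(r,0)$-redundancy.*

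*(iii) Suppose also that every average of at least $n-r$ costs is $\mu$-smooth and $\gamma$-strongly convex, with its unconstrained minimizer in $\mathcal W$. Then $(r,\epsilon)$-redundancy implies fractional $(r,(1+\sqrt{\mu/\gamma})\epsilon)$-redundancy.*

Corollary 1 therefore also applies under Definition 1 in these two settings, with errors $0$ and $(1+\sqrt{\mu/\gamma})\epsilon$ respectively.

## 4 Asynchronous Byzantine Fault-Tolerant Optimization

Suppose that up to $f$ agents are Byzantine. The set $\mathcal H$ of non-faulty agents is fixed before the committee is drawn. Faulty members may choose their messages afterwards, with full knowledge of the system. A message that is not a finite convex function is replaced by the zero function.

Set $r'=\lfloor rm/n\rfloor$ and $f'=\lfloor(f/n+\eta)m\rfloor$. The server proceeds as follows.

1. It waits for the first $m-r'$ answers.
2. For each set $T$ of $m-r'-f'$ respondents, it finds the smallest ball containing all points $\widehat x(S)$ with $S\subseteq T$ and $|S|=m-r'-2f'$.
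3. It outputs the center of a ball of least radius among these.

**Theorem 3.** *Suppose that Assumption 1 and (1) hold, and that $n-2f-r-3\eta n>0$. Suppose that $\sum_{i\in\mathcal H}Q_i$ has a unique minimizer $x_{\mathcal H}$, and that $X(w)$ lies within distance $\epsilon$ of $x_{\mathcal H}$ whenever*

$$w\in[0,1]^{\mathcal H},\qquad |w|\ge n-2f-r-3\eta n.$$

*Then, with probability at least $1-2\delta$, the output is within $2\epsilon$ of $x_{\mathcal H}$ for every choice of faulty messages and of up to $r'$ stragglers.*

The hypothesis is a fractional form of the $(f,r;\epsilon)$-redundancy of [1], with additional slack $3\eta n$. The error equals that obtained in [2] from all $n$ functions.

## 5 Lower Bounds

In this section $\mathcal W$ is the ball of radius 2 about the origin. All costs are infinitely differentiable and strongly convex, with Lipschitz gradients. Their condition numbers are not restricted. There are no faults, every member answers, and $x^*$ denotes the unique point of $X^*$.

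**Theorem 4.** *Let $r\le n/2$ and $0<\epsilon\le1/4$, and suppose that*

$$1\le m\le\tfrac1{300}\min\{n,2^{d/18}\}.$$

*For every committee algorithm of size $m$, possibly randomized, there are costs with fractional $(r,\epsilon)$-redundancy on which its output is at distance at least $1/3$ from $x^*$ with probability at least $3/8$.*

Intuitively, the coordinates of a minimizer can carry out a binary search for a small group of agents that retains much of its weight. The last coordinate then reads a secret bit shared within that group. Every admissible weighting finds the same bit, while a small committee holds too few shares of any group.

The difficulty is that minimizers depend continuously on the weights, so the search must sometimes be undecided between two branches. We hide the location of the undecided region and make that location reveal the same bit.

**Theorem 5.** *Let $0<\epsilon\le1/4$.*

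*(a) Let $d=2$ and $m<n-r$. For every committee algorithm of size $m$, there are costs satisfying Definition 1 on which its error is at least $1/3$ with probability at least $1/2$.*

*(b) Let $d=3$ and $r\le n/2$. There are costs satisfying Definition 2 such that, for every nonempty $A$ with $|A|\le n/4$, the minimizer of $\sum_{i\in A}Q_i$ is at distance at least $3/4$ from $x^*$.*

Part (a) is tight, since under Definition 1 any $n-r$ agents give error at most $\epsilon$.

## 6 Summary

For convex costs in fixed dimension, fractional redundancy against a constant fraction of the agents lets the server consult only $O(\log n)$ random agents and still achieve error $\epsilon$. The reason is that every subfamily of the costs has a robust exact minimizer with a short description. Without a bound on the condition number, neither partial deletions nor an exponential dependence on the dimension can be avoided.

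**Discussion on limitations:** Our upper bounds count participating agents. They do not bound message length or running time, and Algorithm 1 is an exhaustive search. It therefore does not replace the gradient method of [1], which sends short messages and allows the stragglers to change in each iteration. The committee must also be drawn independently of the costs and of the faulty set.

The lower-bound instances are extremely ill-conditioned, and they do not rule out smaller committees for well-conditioned costs. We leave open the gap between $2^{\Omega(d)}$ and $d^{O(d)}$, the best power of $n/r$, and whether the factor $\log n$ is needed.

## A Appendix: Proof of Lemma 1

The appendices use Kakutani's fixed-point theorem, Carathéodory's theorem, and subdifferential calculus for finite convex functions [24]. We use Helly's theorem in its finite form: if finitely many convex subsets of $\mathbb R^d$, not necessarily closed, have empty intersection, then at most $d+1$ of them already do.

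For $O\subseteq S$ with $|O|\le s$, let $\mathcal F_O=\{w\in\mathcal F:w_j\le3\theta\text{ for all }j\in O\}$. These sets are compact and convex. By flexibility, any $d+1$ of them have a common point.

**First**, suppose that the costs are continuously differentiable. For $x\in\mathcal W$, define

$$\Xi(x)=\bigcap_{|O|\le s}\Big\{\sum_jw_j\nabla Q_j(x):w\in\mathcal F_O\Big\}.$$

This set is compact and convex, and it is nonempty by Helly's theorem. The correspondence $\Xi$ has a closed graph, and all its values lie in one closed ball $\mathcal B$.

Apply Kakutani's theorem on $\mathcal W\times\mathcal B$ to

$$(x,\xi)\mapsto\Big(\arg\min_{\mathcal W}(\langle\xi,\cdot\rangle+P)\Big)\times\Xi(x).$$

A fixed point $(p,\xi)$ satisfies the lemma with $g_j=\nabla Q_j(p)$.

**Second**, for general costs, apply the first part to the Moreau envelopes

$$Q_j^\tau(x)=\min_{y\in\mathbb R^d}\Big\{Q_j(y)+\frac{\|x-y\|^2}{2\tau}\Big\}.$$

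This gives $p^\tau$, $\xi^\tau$, gradients $g_j^\tau=\nabla Q_j^\tau(p^\tau)$, and weights $w^{O,\tau}\in\mathcal F_O$ with $\sum_jw_j^{O,\tau}g_j^\tau=\xi^\tau$.

We have $g_j^\tau\in\partial Q_j(p^\tau-\tau g_j^\tau)$. By monotonicity of $\partial Q_j$, the norm of $g_j^\tau$ is at most that of any subgradient of $Q_j$ at $p^\tau$. It is therefore bounded independently of $\tau$.

Choose a sequence $\tau\to0$ along which all these finitely many vectors converge. The graph of $\partial Q_j$ is closed, so the limits satisfy $g_j\in\partial Q_j(p)$. The linear equations and the minimizing property of $p^\tau$ also pass to the limit. ∎

## B Appendix: Proof of Lemma 2

Write $P=P_{k-1}$ and $\Phi_u=Q_u+P$, and let $e_j$ be the $j$th unit vector. We drop the index $k$ and use the scales

$$\zeta,\qquad \rho=\theta\zeta,\qquad h=\theta^4\zeta,\qquad \rho'=\theta^5\zeta.$$

With $p,g_j,\xi$ from Lemma 1, define for $x\in\mathcal W$ and $j\in S$

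$$
\begin{gathered}
y_j(x)=Q_j(x)-Q_j(p),\qquad \ell_j(x)=\langle g_j,x-p\rangle,\qquad N(x)=\max_{j\in S}|\ell_j(x)|,\\
D_j(x)=y_j(x)-\ell_j(x),\qquad D_0(x)=P(x)-P(p)+\langle\xi,x-p\rangle.
\end{gathered}
$$

The functions $D_j$ and $D_0$ are convex and nonnegative on $\mathcal W$, and they vanish at $p$. Put $D_B=D_0+\sum_{j\in B}D_j$ and $D=D_S$. Whenever $\sum_jw_jg_j=\xi$, every $v\in\mathbb R^S$ satisfies

$$\Phi_{w+v}(x)-\Phi_{w+v}(p)=D_0(x)+\sum_j(w_j+v_j)D_j(x)+\sum_jv_j\ell_j(x).\tag{2}$$

We also need a comparison inequality. Let $\lambda>0$ and $\sigma\in\{-1,1\}$, and suppose that $x$ minimizes $\Phi_u-\sigma\lambda Q_j$. Comparing its value with that at any $q\in\mathcal W$ gives

$$\sigma y_j(x)\ge\sigma y_j(q)-\frac{\Phi_u(q)-\min_{\mathcal W}\Phi_u}{\lambda}.\tag{3}$$

Define

$$L=\max\{N(x):x\in\mathcal W,\ D(x)\le\rho N(x)\},$$

and define $L'$ in the same way with $\rho'$. The maxima are over compact sets containing $p$, and $0\le L'\le L$. Choose points $q,q'\in\mathcal W$, agents $i,i'$ and signs $\sigma,\sigma'$ with

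$$
\begin{aligned}
\sigma\ell_i(q)&=N(q)=L,& D(q)&\le\rho L,\\
\sigma'\ell_{i'}(q')&=N(q')=L',& D(q')&\le\rho'L'.
\end{aligned}\tag{4}
$$

**First, we choose $B$.** It consists of $i$, $i'$ and three further collections of agents.

*A basis.* Among the vectors $g_j$, choose a basis $(g_b)_{b\in B_0}$ of their span that has maximum volume. By Cramer's rule, every $g_j$ has coefficients of absolute value at most 1 in this basis. Hence

$$N(x)\le d\max_{b\in B_0}|\ell_b(x)|,\tag{5}$$

where an empty maximum is zero. Put $B_0$ into $B$.

*Agents that confine the minimizers.* For each $b\in B_0$ and each sign $\omega$, consider the convex sets

$$\Big\{x\in\mathcal W:\ \omega\ell_b(x)>L,\ \ D_j(x)\le\frac{\rho}{n+1}\,\omega\ell_b(x)\Big\},\qquad j\in S\cup\{0\}.$$

A common point would have $D\le\rho N$ and $N>L$, which is impossible. By Helly's theorem, at most $d+1$ of the sets have empty intersection. Put their nonzero indices into $B$.

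If $N(x)>dL$, then (5) gives $b$ and $\omega$ with $\omega\ell_b(x)\ge N(x)/d>L$. One of the selected indices $j$ then has $D_j(x)>\rho N(x)/(d(n+1))\ge\theta\rho N(x)$. Therefore, on $\mathcal W$,

$$D_B(x)\le\theta\rho N(x)\quad\Longrightarrow\quad N(x)\le dL.\tag{6}$$

*Agents that break ties.* Let $z$ be the minimum-norm point of the nonempty compact convex set $\{x\in\mathcal W:N(x)=D(x)=0\}$. The convex sets

$$\{x\in\mathcal W:N(x)=0,\ \|x\|<\|z\|,\ D_j(x)\le0\},\qquad j\in S\cup\{0\},$$

have empty intersection. Select at most $d+1$ with empty intersection, and put their nonzero indices into $B$. Then

$$z\text{ is the unique minimum-norm point of the convex set }\{x\in\mathcal W:N(x)=D_B(x)=0\}.\tag{7}$$

**Second, we choose $B'$ and $\bar u$.** Take any $w\in\mathcal F'$ and keep its entries on $B$. By Carathéodory's theorem, we can replace its other entries by nonnegative entries, at most $d+1$ of them nonzero, with the same total weight and the same weighted sum of the $g_j$. Call the result $w^0$. It satisfies

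$$\sum_jw_j^0g_j=\xi,\qquad 0\le w^0_j\le n\ \ (j\in S),\qquad w_j^0\ge2\theta\ \ (j\in B).$$

Let $B'$ be its support. Then $B\subseteq B'$ and

$$|B'|\le2+d+2d(d+1)+2(d+1)\le11d^2.$$

Obtain $\bar u$ by rounding $w^0$ down to multiples of $h$. This determines $\mathcal X$ and $\Delta$. By (2), $p$ minimizes $\Phi_{w^0}$, so $p\in\mathcal X$.

**Third, we show that**

$$L'/2\le\Delta\le4dL.\tag{8}$$

Let $x\in\mathcal X$ minimize $\Phi_u$, where $u$ is as in Definition 4. Then $\|u-w^0\|_1\le3nh\le h/\theta$, and $u_j\ge\theta$ on $B$. Equation (2) gives $0\ge\theta D_B(x)-(h/\theta)N(x)$. Since $h/\theta^2=\theta\rho$,

$$D_B(x)\le\theta\rho N(x)\qquad(x\in\mathcal X).\tag{9}$$

By (6), $N(x)\le dL$. Thus $|y_j(x)|\le N(x)+D_B(x)\le2dL$ for $j\in B$, which proves the upper bound.

For the lower bound, let $x$ minimize $\Phi_{w^0}-\sigma'hQ_{i'}$. The vector $w^0-\sigma'he_{i'}$ is nonnegative and within $2h$ of $\bar u$ in each entry, so $x\in\mathcal X$. By (2) and (4), $\Phi_{w^0}(q')-\min\Phi_{w^0}\le n\rho'L'$. Now (3) yields

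$$\sigma'y_{i'}(x)\ge(1-\rho')L'-\frac{n\rho'L'}h=(1-\rho'-n\theta)L'\ge L'/2.$$

Since $p\in\mathcal X$ and $y_{i'}(p)=0$, this proves (8).

**Finally, we distinguish two cases.**

*Case 1: $\Delta=0$.* Set $\kappa=0$. Let $x\in\mathcal X$ and $b\in B_0$. Then $y_b(x)=0$, so (9) gives $|\ell_b(x)|=D_b(x)\le\theta\rho N(x)$. By (5), $N(x)\le d\theta\rho N(x)$, and hence $N(x)=0$. Then $D_B(x)=0$ by (9). Thus $\mathcal X$ is contained in the set in (7).

Since $D(z)=0$, equation (2) shows that $z$ minimizes $\Phi_{w^0}$ and every $\Phi_w$ with $w\in\mathcal F'$. In particular $z\in\mathcal X$, and by (7) it is the unique minimum-norm point there. This is **Stop**.

*Case 2: $\Delta>0$.* By (8), $L>0$. The value $Q_i(p)$ lies between $\min_{\mathcal X}Q_i$ and $\min_{\mathcal X}Q_i+\Delta$. We can therefore choose an integer $\kappa$ with $|\kappa|\le64d$ so that the resulting threshold $t$ satisfies

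$$\frac{\Delta}{32d}\le\sigma\big(t-Q_i(p)\big)\le\frac{\Delta}{16d}\le\frac L4.\tag{10}$$

Let $u=w+v$, where $w\in\mathcal F'$ and $\|v\|_1\le\theta^6\zeta=\theta\rho'$. All entries of $u$ lie in $[\theta,2]$. By (2),

$$\Phi_u(x)-\Phi_u(p)\ge\theta\big(D(x)-\rho'N(x)\big)\ge-\theta\rho'L'.$$

The last step holds because the middle expression can be negative only if $N(x)\le L'$. Also, (2) and (4) give $\Phi_u(q)-\Phi_u(p)\le2\rho L+\theta\rho'L$. Consequently,

$$\Phi_u(p)-\min\Phi_u\le\theta^6\zeta L',\qquad \Phi_u(q)-\min\Phi_u\le4\theta\zeta L.$$

If $x$ minimizes $\Phi_u-\sigma\zeta Q_i$, then (3) at the point $q$ gives

$$\sigma y_i(x)\ge(1-\rho-4\theta)L>L/4.$$

If $x$ minimizes $\Phi_u+\sigma\zeta Q_i$, then (3) at the point $p$, with sign $-\sigma$, gives

$$\sigma y_i(x)\le\theta^6L'\le2\theta^6\Delta<\frac{\Delta}{32d}.$$

By (10), $\sigma(Q_i(x)-t)$ is positive in the first situation and negative in the second. For either value of $\sigma$, this is **Pin**. ∎

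## C Appendix: Proof of Theorem 1

**First, we count the candidates.** A record lists at most $11d^2$ agents. Each comes with a flag for membership in $B$ and one of at most $n/h_{d+1}+1$ weights. The record also specifies $i$ and $\kappa$. Since $\log(1/h_{d+1})=O(d\log(2dn))$, there are $\exp(O(d^3\log(2dn)))$ records per stage. There are at most $d+1$ stages, which proves (i).

**Second, we construct a sequence of records.** Let $s_k=(d+1)^{d+1-k}s$ and

$$\mathcal F_0=\Big\{w\in[3\theta,1-\theta]^S:\sum_{j\in S}(1-\theta-w_j)\le s_0\Big\}.$$

This set is $s_0$-flexible. At stage $k\le d+1$, apply Lemma 1 to $\mathcal F_{k-1}$ and $P_{k-1}$. This gives an $s_k$-flexible set $\mathcal F_k'\subseteq\mathcal F_{k-1}$. Then take the record from Lemma 2.

If Stop holds, end the construction. Otherwise, let $i_k$ be the record's distinguished agent, and put

$$\mathcal F_k=\mathcal F'_k-\zeta_ke_{i_k}.$$

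Lowering a coordinate preserves flexibility. Since $2\sum_k\zeta_k\le\theta$, all these sets lie in $[2\theta,1-\theta]^S$, so both lemmas remain applicable.

Let $w\ge0$, and suppose that $x$ minimizes $Q_w+P_k$. By the subdifferential rules for sums and maxima, there is $\lambda\in\prod_{j\le k}[0,2\zeta_j]$ such that

$$
x\in X\Big(w+\sum_{j\le k}\lambda_je_{i_j}\Big),\qquad
\lambda_j=\begin{cases}0&\text{if }Q_{i_j}(x)<t_j,\\ 2\zeta_j&\text{if }Q_{i_j}(x)>t_j.\end{cases}\tag{11}
$$

Call any vector of this box that satisfies (11) a *multiplier*.

**Third, we show that Stop occurs.** Suppose that Pin holds at all $k=d+1$ stages. Fix $w\in\mathcal F_k$ and a minimizer $x$ of $Q_w+P_k$. We claim that every multiplier lies in the interior of the box.

Fix a multiplier $\lambda$ and an index $j$. By (11), each function $2\zeta_l\max\{Q_{i_l},t_l\}-\lambda_lQ_{i_l}$ attains its lower bound $(2\zeta_l-\lambda_l)t_l$ at $x$. Adding these functions for $l<j$ to the objective in (11) shows that $x$ minimizes

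$$Q_w+\sum_{l\ge j}\lambda_lQ_{i_l}+P_{j-1}.$$

By construction, $w=w'-\sum_{l\ge j}\zeta_le_{i_l}$ for some $w'\in\mathcal F'_j$. The last objective therefore equals

$$Q_u+(\lambda_j-\zeta_j)Q_{i_j}+P_{j-1},\qquad u=w'+\sum_{l>j}(\lambda_l-\zeta_l)e_{i_l}.$$

Here $\|u-w'\|_1\le\sum_{l>j}\zeta_l\le\theta^6\zeta_j$, so Pin at stage $j$ applies to $u$. If $\lambda_j=0$, it gives $Q_{i_j}(x)>t_j$. If $\lambda_j=2\zeta_j$, it gives $Q_{i_j}(x)<t_j$. Both contradict (11), which proves the claim. In particular, $Q_{i_j}(x)=t_j$ for every $j$.

Now take a multiplier $\lambda$ and put $\widetilde w=w+\sum_j\lambda_je_{i_j}$. There are subgradients $a_i\in\partial Q_i(x)$ with

$$\Big\langle\sum_i\widetilde w_ia_i,\ y-x\Big\rangle\ge0\qquad(y\in\mathcal W).$$

The $d+1$ vectors $a_{i_1},\dots,a_{i_{d+1}}$ satisfy a nontrivial relation $\sum_jc_ja_{i_j}=0$. Move $\lambda$ in direction $c$ until it reaches the boundary of the box. The weights remain nonnegative and the displayed sum does not change, so $x$ remains a minimizer. We have found a multiplier on the boundary, a contradiction.

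**Finally, we verify robustness.** Let Stop occur at stage $k\le d+1$, with described point $z\in\mathcal C(S)$. Fix $O\subseteq S$ with $|O|\le s\le s_k$, and choose $w\in\mathcal F'_k$ with entries at most $3\theta$ on $O$.

The point $z$ minimizes $Q_w+P_{k-1}$. By (11), $z\in X(\widetilde w)$ for a vector $\widetilde w\ge w$ with $\|\widetilde w-w\|_1\le\theta$. Its entries lie in $[0,1]$, and they are at most $4\theta\le1/n$ on $O$. Moreover,

$$|\widetilde w|\ge(1-\theta)|S|-s_0-\sum_j\zeta_j\ge|S|-s_0-1.$$

Thus $z$ is an $s$-robust minimizer for $S$. ∎

## D Appendix: Proofs of the Committee Guarantees

### D.1 Proof of Theorem 2

**First**, we attach a certificate to each $x\in\mathcal C(\mathcal H)$. The set

$$\Lambda=\{w\in\mathbb R_{\ge0}^{\mathcal H}:x\in X(w)\}$$

is a closed convex cone containing $0$. Define $a=a(x)\in[0,1]$ by

$$an=\max\{|w|:w\in\Lambda,\ w_i\le1\text{ for all }i\}.$$

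The inequalities $w_i\le1$ are strict at $0\in\Lambda$. Lagrange duality therefore gives numbers $Z_i\ge0$ with

$$|w|+\sum_iZ_i(1-w_i)\le an\qquad(w\in\Lambda).$$

Taking $w=0$, and then scaling an arbitrary $w\in\Lambda$, gives

$$\sum_iZ_i\le an,\qquad |w|\le\sum_iw_iZ_i\quad(w\in\Lambda).\tag{12}$$

Set $Z_i=0$ outside $\mathcal H$. Neither $\mathcal C(\mathcal H)$ nor these certificates depend on $A$.

**Second**, we show that $A$ represents every certificate. Let $O_x=\{i:Z_i>2m/s\}$, where $s$ is as in Algorithm 1. By (12), $|O_x|\le ns/(2m)$.

Let $Y$ be a sum of values in $[0,1]$ sampled without replacement, and suppose that $\mathbb EY\le M$. The Chernoff bound, together with [25, Theorem 4], gives

$$\Pr(Y>\mathbb EY+\beta M)\le e^{-\beta^2M/3}\qquad(0<\beta\le1).$$

Apply this with $M=s/2$, first to the values $\mathbf 1\{i\in O_x\}$ with $\beta=1$, and then to the values $\frac{s}{2m}Z_i\mathbf 1\{i\notin O_x\}$ with $\beta=\eta/2$. Except with probability $2e^{-\eta^2s/24}$,

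$$|A\cap O_x|\le s,\qquad \sum_{i\in A\setminus O_x}Z_i\le m(a+\eta/2).\tag{13}$$

For large enough $C$, condition (1) implies $d\le n$, $\eta m\ge8$, and

$$s\ge24\eta^{-2}\big(C_0d^4\log(2dn)+\log(2/\delta)\big).$$

By Theorem 1(i), with probability at least $1-\delta$, (13) holds for every $x\in\mathcal C(\mathcal H)$.

**Third**, assume this event and let $S\subseteq A\cap\mathcal H$ be nonempty. By Theorem 1(ii), $x=\widehat x(S)$ exists, and it belongs to $\mathcal C(\mathcal H)$. Apply Definition 3 with $O=S\cap O_x$, and extend the resulting $w$ by zeros. By (12) and (13),

$$|S|-\frac{\eta m}4-1\le|w|\le\sum_{i\in A\setminus O_x}Z_i+\frac1n\sum_{i\in O_x}Z_i\le m(a+\eta/2)+1.$$

Since $\eta m\ge8$, we obtain $a\ge|S|/m-\eta$. The definition of $a$ gives the theorem. ∎

### D.2 Proof of Theorem 3

By Hoeffding's inequality, the committee has more than $f'$ faulty members with probability at most $e^{-2\eta^2m}\le\delta$. Assume that it has at most $f'$, and that the event of Theorem 2 holds.

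Every $S\subseteq A\cap\mathcal H$ of size $m-r'-2f'$ satisfies

$$(|S|/m-\eta)n\ge n-r-2f-3\eta n>0.$$

Hence $\|\widehat x(S)-x_{\mathcal H}\|\le\epsilon$ for each such $S$.

Some set $T$ considered by the server has no faulty members, so the selected ball has radius at most $\epsilon$. The selected set $T$ contains a non-faulty subset $S$ of size $m-r'-2f'$. The point $\widehat x(S)$ lies in the selected ball and within $\epsilon$ of $x_{\mathcal H}$. The triangle inequality completes the proof. ∎

### D.3 Proof of Proposition 1

For (i), choose subgradients $g_i\in\partial Q_i(x)$ that certify $x\in X(w)$. They also certify $x\in X(w')$ for every $w'$ in the polytope

$$\Big\{w'\in[0,1]^n:\sum_iw'_ig_i=\sum_iw_ig_i\Big\}.$$

A vertex that maximizes $|w'|$ has at most $d$ fractional entries.

For (ii) and (iii), note that every $w\in[0,1]^n$ with $|w|\ge n-r$ is a convex combination of indicator vectors of sets of size at least $n-r$. If all the corresponding aggregates have minimizer set $X^*$, so does $Q_w$. This proves (ii).

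In (iii), write $X^*=\{x^*\}$, and let $\bar Q$ be the average cost of any such set. If $\|x-x^*\|>(1+\sqrt{\mu/\gamma})\epsilon$, then

$$\bar Q(x)-\min\bar Q\ge\frac\gamma2\big(\|x-x^*\|-\epsilon\big)^2>\frac\mu2\epsilon^2\ge\bar Q(x^*)-\min\bar Q.$$

Thus $Q_w(x)>Q_w(x^*)$, so $x\notin X(w)$. ∎

## E Appendix: Proofs of the Lower Bounds

### E.1 Convex costs can compute adaptive averages

Let $\mathcal T$ be a finite set of *types*. For $\tau\in\mathcal T$ and $1\le j\le d$, let $a_{\tau,j}:[0,1]^{j-1}\to[0,1]$ be continuous. We call $a_{\tau,j}$ the *answer* of type $\tau$ in coordinate $j$. A probability vector $\pi$ on $\mathcal T$ defines a *transcript* $z(\pi)$ by

$$z_j(\pi)=\sum_\tau\pi_\tau\,a_{\tau,j}\big(z_1(\pi),\dots,z_{j-1}(\pi)\big).$$

**Lemma 3.** *For every $\epsilon>0$, there are infinitely differentiable, strongly convex functions $(Q_\tau)_{\tau\in\mathcal T}$ on $\mathbb R^d$, with Lipschitz gradients, such that for every $\pi$ the unconstrained minimizer of $\sum_\tau\pi_\tau Q_\tau$ is within $\epsilon/2$ of $(0,\dots,0,z_d(\pi))$.*

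*Proof.* We first show, by induction on $d$, that for any $\nu>0$ the minimizer can be placed within $\nu$ of $z(\pi)$, uniformly in $\pi$. For $d=1$, use $(x-a_{\tau,1})^2$.

For the inductive step, approximate each $a_{\tau,d}$ within $\nu/2$ on the unit cube by a smooth, compactly supported function $\widetilde a_\tau:\mathbb R^{d-1}\to[0,1]$. Let $\Gamma\ge1$ be a common Lipschitz constant of these approximations. Take costs $Q'_\tau$ for the first $d-1$ coordinates with accuracy $\nu/(8\Gamma)$.

Fix a bounded smooth function $\chi$ with $\chi(t)=t$ on $[-1,1]$, $|\chi'|\le1$ and $|\chi''|\le1/2$. For small $\lambda>0$, put

$$Q_\tau(x',x_d)=Q'_\tau(x')+\lambda\Big(\frac{x_d^2}2-\chi(x_d)\widetilde a_\tau(x')\Big).$$

The Hessian is bounded. Its upper-left block is at least $(\gamma-O(\lambda))I$, where $\gamma>0$ is a common strong convexity constant of the $Q'_\tau$. Its off-diagonal block is $O(\lambda)$, and its last diagonal entry is at least $\lambda/2$. By the Schur complement, $Q_\tau$ is strongly convex for small $\lambda$.

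At the weighted minimizer, $\sum_\tau\pi_\tau\nabla Q'_\tau(x')=O(\lambda)$, uniformly in $\pi$. For small $\lambda$, the point $x'$ is therefore within $\nu/(4\Gamma)$ of $(z_1,\dots,z_{d-1})$. The last optimality equation is

$$x_d=\chi'(x_d)\sum_\tau\pi_\tau\widetilde a_\tau(x').$$

It forces $|x_d|\le1$, and hence $\chi'(x_d)=1$. Thus $|x_d-z_d|\le3\nu/4$, which completes the induction.

Finally, take $\nu=\epsilon/4$ and replace $Q_\tau(x',x_d)$ by $Q_\tau(Rx',x_d)$ for a sufficiently large $R$. ∎

We always apply Lemma 3 once, to the set of all possible types. An agent's cost then reveals nothing beyond its own type. For $\epsilon\le1/4$, all the minimizers lie in $\mathcal W$.

Suppose that $z_d$ equals the same bit $b$ for every weighting allowed by Definition 1, or by Definition 2. Then the costs satisfy that definition, and $x^*$ is within $1/8$ of $(0,\dots,0,b)$. Any output with error below $1/3$ therefore determines $b$.

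We also use Shamir's scheme [20]. For any $1\le t\le K$, it turns a bit into $K$ labeled random shares from a finite set. Any $t$ shares determine the bit, while the joint distribution of fewer than $t$ shares does not depend on it. We identify the possible share values with distinct points of $[0,1]$.

### E.2 A switch with a hidden transition

**Lemma 4.** *Let $M$ be a positive multiple of 16, and let $I\subset(0,1)$ be a closed interval of positive length. There are disjoint sets $J_0,J_1\subseteq I$ and, for each $b\in\{0,1\}$, a finitely supported random family of continuous functions $\psi_1,\dots,\psi_M:[0,1]\to[0,1]$ with the following properties.*

*(i) Every $\psi_g$ equals 0 to the left of $I$ and 1 to its right.*

*(ii) At each point outside $J_b$, all but at most $M/16$ of the functions take the same value, which is 0 or 1.*

*(iii) The joint distribution of any $M/16$ of the functions does not depend on $b$.*

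*Proof.* List all subsets of $[M]$ of size $M/16$ as $A_1,\dots,A_R$. Choose bits $c_1,\dots,c_R$ uniformly at random subject to having parity $b$. Say that $g$ *knows* $c_j$ if $g\notin A_j$.

We define $\psi_g$ recursively, starting with $I$ at level 1. On each interval in the recursion, the function equals 0 at the left endpoint and 1 at the right endpoint. At level $R+1$ it is linear. At level $j\le R$, divide the interval into thirds.

- If $g$ knows that $c_j=0$, recurse on the left third and use the value 1 on the rest.
- If $g$ knows that $c_j=1$, recurse on the right third and use the value 0 on the rest.
- If $g$ does not know $c_j$, recurse on both outer thirds, and descend linearly from 1 to 0 on the middle third.

Extend $\psi_g$ outside $I$ as in (i). The result is continuous and depends only on the bits that $g$ knows. No member of $A_j$ knows $c_j$, and the other bits are independent and uniform for either value of $b$. This proves (iii).

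A string $c$ selects nested closed intervals, by taking the left third for 0 and the right third for 1. Let $I_c$ be the last of them, and let $J_b$ be the union of the $I_c$ over strings of parity $b$. The sets $J_0$ and $J_1$ are disjoint.

Consider the string $c$ actually drawn and a point of $I\setminus I_c$. Let $j$ be the first level at which the point falls outside the selected third. Every $g\notin A_j$ takes the value $1-c_j$ at this point. Together with (i), this proves (ii). ∎

### E.3 Proof of Theorem 4

**First, we define the instances.** For an integer $H\ge1$, put

$$t=H+2,\qquad K=8t,\qquad M=2^HK.$$

Choose the largest $H$ such that $M\le n$ and $2H+2K+1=18H+33\le d$. The hypothesis on $m$ ensures that $H=1$ is feasible. By maximality, either $M>3n/8$ or $2^H>2^{d/18}/8$. In both cases $M\ge\frac13\min\{n,2^{d/18}\}$, so $m\le M/100$.

Fix a partition of the agents into $M$ groups, each of size at most $\lceil n/M\rceil\le2n/M$. Label the groups by pairs $g=(v,k)$, where $v\in\{0,1\}^H$ is a leaf of a binary tree and $k\in[K]$.

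Draw a uniform bit $b$. Conditionally on $b$, make the following independent choices.

- Draw functions $\psi_g$ from Lemma 4, with $I=[\frac12-\omega,\frac12+\omega]$ and $\omega=2^{-H-2}$.
- For each leaf, share $b$ among its $K$ groups with threshold $t$.

An agent's type consists of its group label, its group's function, and its group's share.

The transcript begins with coordinates $\alpha_1,\beta_1,\dots,\alpha_H,\beta_H,p_1,q_1,\dots,p_K,q_K$. Let $\phi_1:[0,1]\to[0,1]$ be continuous, equal to 0 on $[0,1/4]$ and to 1 on $[3/4,1]$. Let $\phi_0=1-\phi_1$. For an agent in group $g=(v,k)$, put

$$G_j=\prod_{l\le j}\phi_{v_l}(\beta_l),\qquad G_0=1.$$

Its answers are as follows.

| Coordinate | Answer |
|---|---|
| $\alpha_j$ | $\frac12+(v_j-\frac12)G_{j-1}$ |
| $\beta_j$ | $\psi_g(\alpha_j)$ |
| $p_l$ | $G_H\,\mathbf 1\{l=k\}$ |
| $q_l$ | $G_H\,\mathbf 1\{l=k\}$ times its share |

Pad with zero answers to obtain $d-1$ coordinates.

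**Second, these coordinates determine $b$.** Take any $w\in[0,1]^n$ with $|w|\ge n/2$, normalized to have total weight 1. Each group then has weight at most $4/M$. We decode $b$ by a rule that does not depend on the instance or on $w$.

Suppose that some $\beta_j$ lies in $(1/4,3/4)$. Any $M/16$ groups have total weight at most $1/4$, so Lemma 4(ii) implies that $\alpha_j\in J_b$. This determines $b$.

Otherwise, rounding $\beta_1,\dots,\beta_H$ gives a path from the root to a leaf. The quantity $G_j$ is the indicator that the agent lies below the depth-$j$ node of this path. Let $W_j$ be the total weight below that node.

The value $2\alpha_j-1$ is the weight of child 1 minus the weight of child 0 at the depth-$(j-1)$ node. By Lemma 4(i), the path takes child 1 only if $\alpha_j\ge\frac12-\omega$, and child 0 only if $\alpha_j\le\frac12+\omega$. Hence $W_j\ge W_{j-1}/2-\omega$, and so

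$$W_H\ge2^{-H}-2\omega=\frac{K}{2M}.$$

At least $K/8=t$ groups of this leaf therefore have positive weight. For each of them, $p_k>0$ and $q_k/p_k$ is its share. These shares determine $b$.

Let $\mathcal Z_b\subseteq[0,1]^{d-1}$ be the set of all these partial transcripts, over all instances with bit $b$ and all such $w$. It is compact, being a finite union of continuous images of a compact set. We have shown that $\mathcal Z_0$ and $\mathcal Z_1$ are disjoint. Give every type the same last answer,

$$a(z)=\frac{\operatorname{dist}(z,\mathcal Z_0)}{\operatorname{dist}(z,\mathcal Z_0)+\operatorname{dist}(z,\mathcal Z_1)}.\tag{14}$$

Then $z_d=b$ for every such weighting. By Lemma 3, every instance has fractional $(r,\epsilon)$-redundancy for $r\le n/2$.

**Third, a small committee usually learns nothing about $b$.** Each leaf contains at most a $2^{1-H}$ fraction of the agents. The probability that some leaf contains at least $t$ committee members is therefore at most

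$$2^H\binom mt2^{(1-H)t}\le2^H\Big(\frac{16em}{M}\Big)^t\le2^{H-t}=\frac14.$$

Fix a committee for which this does not happen. It holds fewer than $t$ shares from each leaf, and it meets fewer than $M/16$ groups. By Shamir's scheme, Lemma 4(iii) and conditional independence, the joint distribution of its types does not depend on $b$. The same is then true of its costs.

Given this committee, the output has error below $1/3$ with probability at most $1/2$. The overall failure probability is thus at least $\frac34\cdot\frac12=\frac38$. Some fixed instance has failure probability at least this large. ∎

### E.4 Proof of Theorem 5

**(a)** Share a uniform bit $b$ among the $n$ agents with threshold $n-r$. An agent's type is its index together with its share. As first answers, assign to all possible types numbers in $[0,1]$ that are linearly independent over $\mathbb Q$.

The average $z_1$ over a nonempty set of agents then determines their types. For a set of size at least $n-r$, it therefore determines $b$. The possible values of $z_1$ for such sets thus form two disjoint finite sets $\mathcal Z_0$ and $\mathcal Z_1$, according to the bit. Use (14) as the second answer.

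By Lemma 3, every instance satisfies Definition 1. The costs of fewer than $n-r$ agents are independent of $b$. The error is therefore at least $1/3$ with probability at least $1/2$ on average over the instances, and hence on one of them.

**(b)** Give each agent its own type. As first answers, choose $a_1,\dots,a_n\in[0,1]$ that are linearly independent over $\mathbb Q$. The averages $\bar a_A$ over nonempty sets with $|A|\le n/4$ are distinct. Choose continuous functions $\varphi_A:[0,1]\to[0,1]$ with disjoint supports and $\varphi_A(\bar a_A)=1$.

Let the second answer of agent $i$ be $\sum_{A\ni i}\varphi_A(z_1)$. Let every agent's third answer be $\max\{0,2z_2-1\}$.

If $w\in[0,1]^n$ and $|w|\ge n/2$, each of these sets $A$ has normalized weight at most $1/2$. Hence $z_2\le1/2$ and $z_3=0$. For equal weights on one such set $A$, we instead have $z_1=\bar a_A$ and $z_2=z_3=1$.

By Lemma 3, the costs satisfy Definition 2, and the minimizer for each such $A$ is at distance at least $1-\epsilon\ge3/4$ from $x^*$. ∎
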